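\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}_1^+}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\mm}{\mathbf{m}}

\begin{document}

\title[A short proof of the Parisi principle]{A short proof of the Parisi
principle for the GREM approximation of TAP free energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{82B44, 60F10, 49N15}
\keywords{Mean field spin glasses, random energy models, Parisi formula,
relative entropy, convex duality}

\begin{abstract}
We give a short proof of the Parisi formula of Sebastiani and Schmidt for a
nonlinear Generalized Random Energy Model. The Parisi parameters are read off
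from the slopes of the Boltzmann--Gibbs supremum, regarded as a concave function
of its entropy bounds. One summation by parts and the intermediate value theorem
then yield the formula.
\end{abstract}

\maketitle

\section{Introduction}

Derrida's Random Energy Model (REM) \cite{D} and its hierarchical version, the
GREM \cite{Dgrem}, are among the few mean field spin glasses whose free energy
can be found by counting configurations. They therefore allow a direct
comparison of two descriptions of equilibrium: the maximization over states
prescribed by Boltzmann and Gibbs, and the minimization over order parameters
prescribed by Parisi. Bolthausen and Kistler \cite{BK} proved that the two agree
for a GREM whose Hamiltonian is a linear functional of an empirical measure.

Nonlinear functionals arise from the Sherrington--Kirkpatrick (SK) model
\cite{SK}. At inverse temperature $\beta$ and external field $h$, take a
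solution of the Thouless--Anderson--Palmer (TAP) equations \cite{TAP}, and let
$L$ be the empirical measure of its local fields. As observed in \cite{KSS}, its
TAP free energy per spin is
$\Phi_{\rm SK}(\int\varphi_{\rm SK}\,dL)+\int f_{\rm SK}\,dL$, where
\begin{equation}\label{eq:SK}
\begin{gathered}
\Phi_{\rm SK}(x)=\tfrac{\beta^2}{4}(1-x^2),\qquad
\varphi_{\rm SK}(x)=\tanh^2(h+\beta x),\\
f_{\rm SK}(x)=\log\cosh(h+\beta x)-\tfrac{\beta}{2}\,x\tanh(h+\beta x).
\end{gathered}
\end{equation}
Kistler, Schmidt and Sebastiani \cite{KSS} studied Hamiltonians of this shape
with independent fields. Sebastiani and Schmidt \cite{SS} then allowed fields
with any finite number of hierarchical levels. Their main result,
\cite[Theorem 2.2]{SS}, identifies the Boltzmann--Gibbs supremum, which carries
one entropy constraint per level, with the infimum of a finite dimensional
Parisi function.

The purpose of this note is to simplify the proof of that theorem. The arguments
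in \cite{BK,SS} start from a minimizer of the Parisi function, and most of their
effort goes into checking that an associated measure obeys the entropy
constraints and is optimal under them. We avoid both checks by letting the
constraints vary. The supremum is a concave function of the entropy bounds, and
a tangent plane to this function controls every measure of finite entropy,
whether or not it obeys the original constraints. The slopes of the plane
determine the Parisi parameters.

Section \ref{sec:results} sets up the model, states the theorem and compares the
proof with earlier ones. Section \ref{sec:proof} contains the whole proof.
Section \ref{sec:optimal} recovers the optimal measure as a consequence.

\section{Definitions and results}\label{sec:results}

Fix $n\in\N$, $\Theta>0$, and $\gamma_1,\dots,\gamma_n>0$ with sum $1$. Let
$\mu_1,\dots,\mu_n$ be probability measures on $\R$, and put
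$\mu:=\mu_1\otimes\dots\otimes\mu_n$.\footnote{Section \ref{sec:proof} uses no
topology on the state space, and applies unchanged if each $\mu_k$ lives on an
arbitrary measurable space.} We write $\M(\R^n)$ for the Borel probability
measures on $\R^n$, and $\nu^{(k)}$ for the law of the first $k$ coordinates
under $\nu$. The relative entropy $H(\nu\mid\rho)$ equals
$\int\log\frac{d\nu}{d\rho}\,d\nu$ if $\nu\ll\rho$, and $+\infty$ otherwise. Set
\[
H_k(\nu):=H(\nu^{(k)}\mid\mu^{(k)}),\qquad
c_k:=(\gamma_1+\dots+\gamma_k)\,\Theta\log2,\qquad c_0:=0,
\]
and
\[
\K:=\{\nu\in\M(\R^n):\ H_k(\nu)\le c_k\ \text{ for } k=1,\dots,n\}.
\]

The set $\K$ comes from the following model. A configuration is a tuple
$\alpha=(\alpha_1,\dots,\alpha_n)$ of integers with
$1\le\alpha_k\le2^{\gamma_k\Theta N}$. Given independent random variables
$X^{(k)}_{\alpha_1,\dots,\alpha_k,i}$ of law $\mu_k$, let $L_{N,\alpha}$ be the
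empirical measure of the $N$ points
\[
\big(X^{(1)}_{\alpha_1,i},\dots,X^{(n)}_{\alpha_1,\dots,\alpha_n,i}\big)
\in\R^n,\qquad i=1,\dots,N.
\]
The next result is due to Bolthausen and Kistler \cite[Theorem 2.3]{BK}, who
take $\Theta=1$; see \cite[Theorem 2.1]{SS} for general $\Theta$. It is quoted
as motivation and is not used in any proof below.

\begin{teor}[Boltzmann--Gibbs principle]\label{thm:gibbs}
For bounded and weakly continuous $\Phib:\M(\R^n)\to\R$, almost surely
\[
\lim_{N\to\infty}\frac1N\log\sum_\alpha e^{N\Phib[L_{N,\alpha}]}
=\Theta\log2+\sup_{\nu\in\K}\big\{\Phib[\nu]-H(\nu\mid\mu)\big\}.
\]
\end{teor}

From now on $\varphi,f:\R^n\to\R$ are bounded and measurable,
$\Phi:\R\to\R$ is continuously differentiable, and
\[
\Phib[\nu]:=\Phi\Big(\int\varphi\,d\nu\Big)+\int f\,d\nu,\qquad
F(\nu):=\Phib[\nu]-H(\nu\mid\mu).
\]
The order parameters are
\[
q\in I:=[\inf\varphi,\sup\varphi],\qquad
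\mm\in\Delta:=\{\mm\in\R^n:\ 0<m_1\le\dots\le m_n\le1\}.
\]
They determine functions $P_k=P_k^{q,\mm}$ of $(x_1,\dots,x_k)$ through
\begin{equation}\label{eq:recursion}
P_n:=\Phi'(q)\varphi+f,\qquad
P_{k-1}:=\frac1{m_k}\log\int e^{m_kP_k}\,\mu_k(dx_k)\quad(1\le k\le n).
\end{equation}
Thus $P_0$ is a number, and the Parisi function is
\begin{equation}\label{eq:parisi}
P(q,\mm):=\Phi(q)-q\Phi'(q)+P_0^{q,\mm}
+\sum_{k=1}^n\frac{\gamma_k\Theta\log2}{m_k}-\Theta\log2 .
\end{equation}

\begin{teor}[Parisi principle]\label{thm:parisi}
If $\Phi$ is concave on $I$, then
\[
\sup_{\nu\in\K}\big\{\Phib[\nu]-H(\nu\mid\mu)\big\}
=\min_{(q,\mm)\in I\times\Delta}P(q,\mm).
\]
\end{teor}

\begin{rem}
Theorem 2.2 of \cite{SS} assumes that $\Phi$ is twice differentiable with
$\Phi''<0$ on $I$, so it is contained in Theorem \ref{thm:parisi}. The choice
$\Phi\equiv0$ gives the linear formula \cite[Theorem 2.5]{BK}. The nonlinear
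case with $n=1$ was treated in \cite{KSS}.
\end{rem}

The proof in \cite{SS} extends that of \cite{BK}. It shows that $P$ has a
minimizer, computes the gradient of $P$, and splits the minimizing $\mm$ into
blocks of equal entries. One induction shows that the associated measure lies in
$\K$, and a second pass through the blocks shows that certain constraints are
saturated. A further induction, through conditional laws, compares that measure
with its competitors. None of these steps is needed here. Apart from elementary
integration and the intermediate value theorem, we use two facts.
\begin{itemize}
\item[(a)] $H(\nu\mid\rho)$ is nonnegative and convex in $\nu$. Both properties
follow from the convexity of $t\log t$.
\item[(b)] If $V$ is a real-valued concave function on a convex set
$C\subset\R^n$ and $c$ is an interior point of $C$, then there is
$\lambda\in\R^n$ with $V(b)\le V(c)+\lambda\cdot(b-c)$ for all $b\in C$
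\cite[Theorem 23.4]{R}.
\end{itemize}

Several ingredients have a history. The measures $G^{q,\mm}$ below are those of
\cite{BK,SS}, and \cite{BK} already notes that the Parisi function is convex in
the variables $1/m_k$. Recursively tilted measures are known to optimize an
energy plus a weighted sum of entropies at nested scales, for fixed weights; see
Asadi and Abbe \cite{AA}, Asadi \cite{A}, and Camilli, Contucci and Mingione
\cite{CCM}, the last of whom interpret the weights as Lagrange multipliers.
Identity \eqref{eq:key} is a pointwise form of that principle. Obtaining
multipliers as slopes of an optimal value is classical in convex programming
\cite[Sections 28--29]{R}. What this note adds is the combination of these ideas
into a direct proof of Theorem \ref{thm:parisi}.

\section{The Parisi principle: proof of Theorem \ref{thm:parisi}}
\label{sec:proof}

With $m_{n+1}:=1$, the mutually inverse relations
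\begin{equation}\label{eq:lambda}
\lambda_k=\frac1{m_k}-\frac1{m_{k+1}},\qquad
m_k=\frac1{1+\lambda_k+\dots+\lambda_n}\qquad(1\le k\le n)
\end{equation}
define a bijection between $\mm\in\Delta$ and $\lambda\in[0,\infty)^n$.

Given $(q,\mm)\in I\times\Delta$, put
\[
u_k:=\sum_{j=1}^k m_j(P_j-P_{j-1}),\qquad u_0:=0.
\]
By \eqref{eq:recursion}, every $|P_k|$ is at most
$\|\varphi\|_\infty\max_I|\Phi'|+\|f\|_\infty$, so the $u_k$ are bounded,
uniformly in $q$. The recursion also says that
$\int e^{u_k}\mu_k(dx_k)=e^{u_{k-1}}$. Hence $dG:=e^{u_n}d\mu$ defines a
probability measure $G=G^{q,\mm}$ with marginals $dG^{(k)}=e^{u_k}d\mu^{(k)}$.
In particular $H_k(G)=\int u_k\,dG$ is finite, and for $\nu\in\K$
\begin{equation}\label{eq:entropy}
\int u_k\,d\nu=H_k(\nu)-H(\nu^{(k)}\mid G^{(k)})\le c_k .
\end{equation}

\begin{lem}\label{lem:main}
Let $\mm\in\Delta$ and $\lambda\in[0,\infty)^n$ be related by
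\eqref{eq:lambda}.
\begin{itemize}
\item[(i)] For all $q\in I$ and $\nu\in\K$,
\[
P(q,\mm)\ge F(\nu)+H(\nu\mid G^{q,\mm}).
\]
\item[(ii)] There is $q\in I$ such that $G=G^{q,\mm}$ satisfies
\[
P(q,\mm)=F(G)+\sum_{k=1}^n\lambda_k\big(c_k-H_k(G)\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
For any numbers $a_0=0,a_1,\dots,a_n$, summation by parts gives
\[
\sum_{k=1}^n\frac{a_k-a_{k-1}}{m_k}=a_n+\sum_{k=1}^n\lambda_ka_k .
\]
For $a_k=c_k-u_k$ this reads
\[
\sum_{k=1}^n\frac{\gamma_k\Theta\log2}{m_k}-(P_n-P_0)
=\Theta\log2-u_n+\sum_{k=1}^n\lambda_k(c_k-u_k).
\]
Substituting in \eqref{eq:parisi}, we find that at every point of $\R^n$
\begin{equation}\label{eq:key}
P(q,\mm)=\big[\Phi(q)+\Phi'(q)(\varphi-q)+f\big]-u_n
+\sum_{k=1}^n\lambda_k(c_k-u_k).
\end{equation}

(i) Integrate \eqref{eq:key} against $\nu$. The bracket contributes at least
$\Phib[\nu]$, because $\int\varphi\,d\nu\in I$ and $\Phi$ lies below its
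tangents on $I$. By \eqref{eq:entropy}, the term $-u_n$ contributes
$H(\nu\mid G)-H(\nu\mid\mu)$, and the sum contributes a nonnegative amount.

(ii) By dominated convergence in \eqref{eq:recursion}, the functions
$P_n,\dots,P_0$, and thus $u_n$, are pointwise continuous in $q$. By dominated
convergence again, $q\mapsto\int\varphi\,dG^{q,\mm}$ is a continuous map of the
compact interval $I$ into itself. The intermediate value theorem provides a
fixed point $q$. For this $q$, integrate \eqref{eq:key} against $G$. The bracket
gives $\Phib[G]$, and each $u_k$ gives $H_k(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parisi}]
For $b\in[0,\infty)^n$ let
\[
V(b):=\sup\{F(\nu):\ H_k(\nu)\le b_k\ \text{ for } k=1,\dots,n\}.
\]
The supremum in the theorem is $V(c)$, where $c=(c_1,\dots,c_n)$. By Lemma
\ref{lem:main}(i), $P\ge V(c)$ on $I\times\Delta$. It remains to find one point
at which $P\le V(c)$.

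The function $V$ is nondecreasing in each variable. It is finite, since
$F(\mu)\le V(b)\le\max_I\Phi+\sup f$. It is also concave. Indeed, if $\nu$ and
$\nu'$ are admissible for $b$ and $b'$, and $0<t<1$, then $t\nu+(1-t)\nu'$ is
admissible for $tb+(1-t)b'$ by (a), and its $F$-value is at least
$tF(\nu)+(1-t)F(\nu')$ by (a) and the concavity of $\Phi$. All the $c_k$ are
positive, so (b) yields $\lambda\in\R^n$ with
\begin{equation}\label{eq:tangent}
V(b)+\lambda\cdot(c-b)\le V(c)\qquad\text{for all } b\in[0,\infty)^n .
\end{equation}
Taking $b=c+e_k$, with $e_k$ the $k$-th unit vector, gives
$\lambda_k\ge V(c+e_k)-V(c)\ge0$. So $\lambda$ corresponds to some
$\mm\in\Delta$ under \eqref{eq:lambda}.

For this $\mm$, take $q$ and $G$ from Lemma \ref{lem:main}(ii), and set
$b_k:=H_k(G)$. Then $G$ is admissible for $b$, and \eqref{eq:tangent} gives
\[
P(q,\mm)=F(G)+\lambda\cdot(c-b)\le V(b)+\lambda\cdot(c-b)\le V(c).\qedhere
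\]
\end{proof}

\begin{rem}
The function $f_{\rm SK}$ in \eqref{eq:SK} grows linearly, so it is worth noting
that the proof allows unbounded $f$. Keep $\varphi$ bounded, and assume only
that $f$ lies in the vector space $\mathcal E$ of functions $v$ with
$\int e^{t|v|}d\mu<\infty$ for all $t>0$. Boundedness of $f$ was used for three
purposes, each of which is still served.

\emph{Integrability.} Jensen's inequality gives
$|P_{k-1}|\le\log\int e^{|P_k|}\mu_k(dx_k)$ almost everywhere, so all $P_k$ and
$u_k$ lie in $\mathcal E$, and $H_k(G)<\infty$. The entropy inequality
$\int v\,d\nu\le H(\nu\mid\mu)+\log\int e^v d\mu$, applied to $|v|$, shows that
$\mathcal E\subset L^1(\nu)$ whenever $H(\nu\mid\mu)<\infty$. Thus
\eqref{eq:entropy} holds, and \eqref{eq:key}, now valid $\mu$-almost everywhere,
can be integrated as before.

\emph{Finiteness of $V$.} The same inequality gives
$V\le\max_I\Phi+\log\int e^fd\mu$.

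\emph{Continuity in $q$.} Replacing $q$ by $q'$ changes each $P_k$ by at most
$\delta:=|\Phi'(q)-\Phi'(q')|\,\|\varphi\|_\infty$. It therefore changes the
density $e^{u_n}$ by a factor between $e^{-2n\delta}$ and $e^{2n\delta}$.

In particular, for Gaussian $\mu_k$ the identity in Theorem \ref{thm:parisi}
holds with $\Phi=\Phi_{\rm SK}$, $\varphi=\varphi_{\rm SK}(x_1+\dots+x_n)$ and
$f=f_{\rm SK}(x_1+\dots+x_n)$.
\end{rem}

\section{The optimal measure}\label{sec:optimal}

The description of the maximizer in \cite[Lemma 4.1]{SS}, on which the proof
there rests, now follows from the theorem. We take $f$ bounded again.

\begin{cor}
Under the assumptions of Theorem \ref{thm:parisi}, let $(q,\mm)$ be any
minimizer of $P$. Then $G=G^{q,\mm}$ belongs to $\K$ and
\[
F(G)-F(\nu)\ge H(\nu\mid G)\qquad\text{for all }\nu\in\K .
\]
In particular, $G$ is the only maximizer of $F$ on $\K$.
\end{cor}

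\begin{proof}
By Theorem \ref{thm:parisi} there are $\nu_j\in\K$ with $F(\nu_j)\to P(q,\mm)$.
Lemma \ref{lem:main}(i) forces $H(\nu_j\mid G)\to0$. Pinsker's inequality
$2\sup_A|\nu_j(A)-G(A)|^2\le H(\nu_j\mid G)$ then shows that $\nu_j\to G$ in
total variation, whence $\Phib[\nu_j]\to\Phib[G]$. Relative entropy is weakly
lower semicontinuous \cite[Lemma 1.4.3]{DE}, so
$H_k(G)\le\liminf_jH_k(\nu_j)\le c_k$ for each $k$. Therefore $G\in\K$ and
$F(G)\ge P(q,\mm)$. A second use of Lemma \ref{lem:main}(i) gives the stated
inequality.
\end{proof}

\end{document}
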